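# Learning SVMs from Sloppy Labels at the Minimax Rate, for Every Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many sloppily labelled examples a polynomial-time learner needs in order to match the noise-free Support Vector Machine (SVM). Labels are *sloppy* when each is flipped with a known probability, $\eta^+$ or $\eta^-$, that depends on its class. For non-separable data, earlier sample sizes grow with the squared norm of the noise-free solution. We give an algorithm that uses $\tilde O(\Gamma d/\varepsilon^2)$ examples and returns a hyperplane whose clipped SVM objective exceeds the noise-free optimum by at most $\varepsilon$ in expectation. Here $d$ is the dimension, or the effective dimension of the kernel, and $\Gamma=(1-(\eta^+-\eta^-)^2)/(1-\eta^+-\eta^-)^2$. No separability or margin is assumed, and in $\mathbb R^d$ the norm enters only through a double logarithm. A lower bound shows that the dependence on $d$, $\varepsilon$ and both noise rates is optimal, even for learners with unlimited time.

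## 1 Introduction

This paper studies whether the noise-free soft-margin SVM can be matched, efficiently and without wasting data, when labels are flipped at class-dependent rates. Stempfel and Ralaivola [21] introduced an unbiased estimate of the hinge loss for this purpose. For instances of norm at most $R$, their estimate of the SVM functional is $\varepsilon$-accurate on the ball of radius $W$ after about $K^2W^2R^2/\varepsilon^2$ examples, where $K=1/(1-\eta^+-\eta^-)$. The estimate is nonconvex, and they compute a local minimum. Natarajan et al. [19] extended it to general losses and showed that online gradient descent avoids the nonconvexity, at the same cost in $WR$.

That cost is serious. The corrected loss of a point fluctuates in proportion to its margin, so the points that the noise-free SVM ignores are the ones that contribute most of the variance. In $\mathbb R^d$, the algorithms we know of that avoid this cost require separable data and use a higher power of $d$ [2, 10]. Even for separable data, a sample size near $d/\varepsilon^2$ is posed as an open problem in [4], for the more general Massart noise.

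We replace $K^2W^2R^2$ by $\Gamma d$, up to logarithms, for arbitrary distributions in a Hilbert space. The algorithm runs in polynomial time and returns a single hyperplane. No algorithm can use substantially fewer examples, so the nonconvexity of the corrected hinge loss creates no gap between the statistical and computational minimax rates.

The algorithm has two main steps. The first finds the scale of the noise-free solution in every direction by a cutting-plane method. It cannot afford fresh examples for each cut, so it reuses one sample and records how much it has revealed about each flip. The second step runs exponential weights on convex surrogates of the loss that adapt to the current uncertainty.

Section 2 gives the setting and its motivations. Section 3 presents and analyses the algorithm. Section 4 proves the lower bound.

## 2 Formal Setting and Motivations

### 2.1 Notation

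The input space $\mathcal X$ is a separable Hilbert space, accessed through inner products. The distribution $D$ on $\mathcal X\times\{-1,+1\}$ is arbitrary, except that $\|\mathbf x\|\le R$. The rates $\eta^+,\eta^-\ge0$ are known and satisfy $\eta^++\eta^-<1$. A sloppy example $(\mathbf x,\tilde y)$ is obtained by drawing $(\mathbf x,y)\sim D$ and flipping $y$ with probability $\eta^y$. Let

$$K=\frac1{1-\eta^+-\eta^-},\qquad \Gamma=K^2\big(1-(\eta^+-\eta^-)^2\big)=1+2K^2\sum_y\eta^y(1-\eta^y).$$

Since $1-|\eta^+-\eta^-|\ge1/K$, we have $K\le\Gamma\le K^2$. The corrected label $\hat y=K(\tilde y+\eta^+-\eta^-)$ has two possible values, $2K$ apart, and

$$\mathbb E[\hat y\mid\mathbf x,y]=y,\qquad \mathbb V[\hat y\mid\mathbf x,y]\le2\Gamma-2,\qquad|\hat y|\le2K.\tag{1}$$

Extending a function of $y$ affinely and evaluating it at $\hat y$ gives the unbiased estimate of [21].

Write $\gamma_\pm=\max(0,\pm\gamma)$. The loss $\ell$ may be any convex function with

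$$\gamma_-\le\ell(\gamma)\le\gamma_-+\frac1{1+\gamma_+}.\tag{2}$$

Such a loss is nonincreasing and 1-Lipschitz. Examples are the hinge loss $(1-\gamma)_+$, its smoothed version [5] used in [21] (with width at most 1), and the logistic loss. Let $\bar\ell=\min(\ell,2)$ and

$$J(\mathbf w)=\lambda\|\mathbf w\|^2+\mathbb E_D\,\ell(y\langle\mathbf w,\mathbf x\rangle),\qquad \bar J(\mathbf w)=\lambda\|\mathbf w\|^2+\mathbb E_D\,\bar\ell(y\langle\mathbf w,\mathbf x\rangle).$$

For the hinge loss, $\bar\ell$ is the loss of the prediction clipped to $[-1,1]$, and it bounds the classification error. Comparing $\bar J$ with $\min J$ is the usual form of an SVM oracle inequality [20].

If $\mathbb E[\mathbf x\otimes\mathbf x]$ has eigenvalues $\sigma_1,\sigma_2,\dots$, the *effective dimension* [22] at radius $W$ is

$$d_W=\sum_j\frac{W^2\sigma_j}{1+W^2\sigma_j}\le\min(\dim\mathcal X,\;W^2R^2).$$

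We write $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$. Running times are in the real-number model, with inner products, $\ell$ and a subgradient $\ell'$ available at unit cost. Constants in $O(\cdot)$ are absolute.

**Tackled problem.** Given $W>0$, $0\le\lambda\le W^{-2}$ and sloppy examples, we seek $\hat{\mathbf w}$ with $\bar J(\hat{\mathbf w})$ not much larger than $J(\mathbf w^*)$, where $\mathbf w^*$ minimizes $J$ over $\|\mathbf w\|\le W$. Note that $J(\mathbf w^*)\le J(\mathbf 0)\le1$. The SVM with parameter $C$ is the case $\lambda=W^{-2}=1/(2C)$, in which the constraint is inactive.

### 2.2 Main Motivation: Weak Regularization and Few Positive Labels

Small margins and rich kernels call for a large $C$. In $\mathbb R^d$, the quantity $W^2R^2$ may then be exponential in the bit length of the data, while $d_W\le d$. For a kernel whose eigenvalues decay exponentially, $d_W$ is logarithmic in $WR$. In both cases, replacing $W^2R^2$ by $d_W$ is an exponential gain.

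The factor $\Gamma$ matters for learning from positive and unlabelled data, the application behind [21]. If each positive example is labelled with probability $p$, then $\eta^+=1-p$ and $\eta^-=0$. Thus $K^2=1/p^2$, whereas $\Gamma\le2/p$. The expected number of labelled examples is then $\tilde O(d/\varepsilon^2)$, as in supervised learning.

## 3 Proposed Approach

### 3.1 Matching the Noise-Free SVM

**Theorem 1.** *There is a randomized algorithm with the following guarantee. Given $\eta^\pm,R,W,\lambda$, a positive integer $d\ge d_W$ and $\varepsilon\in(0,1/16]$, it draws*

$$O\!\left(\frac{\Gamma d}{\varepsilon^2}\,\ln^4\frac{\Gamma d\ln(3+WR)}{\varepsilon}\right)$$

*sloppy examples and runs in time polynomial in $\Gamma,d,1/\varepsilon$ and $\ln(3+WR)$. It returns a linear combination $\hat{\mathbf w}$ of the instances such that*

$$\mathbb E\,\bar J(\hat{\mathbf w})\le\min_{\|\mathbf w\|\le W}J(\mathbf w)+\varepsilon .$$

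In particular, a large margin on the noise-free data is recovered, which was the stated goal of [21].

**Corollary 1.** *Suppose that a unit vector of $\mathbb R^d$ separates $D$ with margin $\gamma_0$. Run the algorithm with the hinge loss, $W=1/\gamma_0$ and $\lambda=\varepsilon\gamma_0^2$. With probability at least $3/4$, its output separates all but a fraction $16\varepsilon$ of $D$ with geometric margin $\gamma_0/6$.*

*Proof.* Here $J(\mathbf w^*)\le\varepsilon$, so $\bar J(\hat{\mathbf w})\le8\varepsilon$ with probability at least $3/4$. In that case $\|\hat{\mathbf w}\|\le3/\gamma_0$ and $\mathbb P_D(y\langle\hat{\mathbf w},\mathbf x\rangle\le1/2)\le16\varepsilon$. □

The rest of this section proves Theorem 1. Assume that $1/\varepsilon$ is a power of 2, and set

$$k=4d,\qquad L=\log_2\frac1\varepsilon,\qquad \Lambda=C_0\ln\frac{\Gamma d\ln(3+WR)}\varepsilon,$$

where $C_0$ is a large absolute constant. We obtain error $O(\varepsilon L)$ from $O(\Lambda^2\Gamma d/\varepsilon^2)$ examples. The theorem follows by rescaling $\varepsilon$. Sections 3.2, 3.4 and 3.5 use independent samples. If any step aborts, the output is $\mathbf 0$.

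### 3.2 Isolating the Large Directions

For a subspace $V$, write $\mathbf x=\mathbf x_V+\mathbf x_\perp$ and define

$$b(\mathbf x)=1+W\|\mathbf x_\perp\|/\sqrt d,\qquad\tau=\mathbb E_D\min(b(\mathbf x),1/\varepsilon)^2 .$$

Call $\mathbf x$ *regular* if $b(\mathbf x)\le1/\varepsilon$. The irregular instances have mass at most $\varepsilon^2\tau$.

**Lemma 1.** *From $Ld/\varepsilon^2$ instances one can find, except with probability $\varepsilon$, a subspace $V$ of dimension at most $k$. Conditionally on success, $\mathbb E\tau\le16$.*

*Proof.* Draw $m=d/\varepsilon^2$ instances and let $S=\frac{W^2}m\sum_i\mathbf x_i\otimes\mathbf x_i$. Let $V$ be spanned by the eigenvectors of $S$ with eigenvalue at least 1. The map $\psi(S)=\operatorname{tr}S(S+I)^{-1}$ is concave, so $\mathbb E\dim V\le2\mathbb E\psi(S)\le2d$. Hence $\dim V\le k$ with probability at least $1/2$.

For a fresh $\mathbf x$, let $S'=S+\frac{W^2}m\mathbf x\otimes\mathbf x$ and $t=\frac{W^2}m\|\mathbf x\|^2_{(S+I)^{-1}}$. The Sherman–Morrison formula, exchangeability and concavity give

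$$\mathbb E\frac t{1+t}=\mathbb E\,\frac{W^2}m\|\mathbf x\|^2_{(S'+I)^{-1}}=\frac{\mathbb E\psi(S')}{m+1}\le\frac dm=\varepsilon^2 .$$

Also $t\ge\varepsilon^2(b(\mathbf x)-1)^2/2$. Therefore $\mathbb E\min(b-1,1/\varepsilon)^2\le3$ and $\mathbb E\tau\le8$. Repeat until $\dim V\le k$, at most $L$ times. Conditioning on success at most doubles the expectation. □

Fix $V$ from now on. We may assume $\dim V=k$ by adding dummy coordinates, which are dropped from the output.

### 3.3 A Separation Oracle that Reuses the Sloppy Labels

Set

$$\kappa=\frac\varepsilon{16\Lambda^2\Gamma},\qquad N=\lceil2^{12}k/\kappa\rceil,\qquad n=N/\varepsilon,\qquad M_0=11K/\varepsilon .$$

The oracle will receive at most $T=O(k^2\ln(3+WR))$ queries. For $C_0$ large enough,

$$e^\Lambda\ge5Kn(T+n)/\varepsilon^2\qquad\text{and}\qquad\Lambda\ge\ln(1/\varepsilon)+5.\tag{3}$$

Fix known vectors $\mathbf a_1,\dots,\mathbf a_n\in V$ of norm at most $R$. Fix also unknown bits $v_i\in\{0,1\}$ and an unknown $\mathbf w^\circ\in V$ of norm at most $W$. We assume that $u_i=\langle\mathbf w^\circ,\mathbf a_i\rangle$ satisfies

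$$v_i=1\ \Rightarrow\ u_i\le1,\qquad\qquad v_i=0\ \Rightarrow\ u_i\ge-1.\tag{4}$$

We observe $\hat v_i=v_i+\xi_i$. The $\xi_i$ are independent and centred, have variance at most $\Gamma/2$, and each has two possible values, $K$ apart.

Given a query $\mathbf w$, the oracle must either separate $\mathbf w$ from $\mathbf w^\circ$ or certify that few indices with $v_i=1$ have $\langle\mathbf w,\mathbf a_i\rangle>M_0$. It answers from a synthetic copy of the labels and corrects that copy when a randomized test objects.

This design comes from private multiplicative weights [15]. We also borrow per-example privacy accounting [12, 16] and the principle that privacy permits adaptive reuse of data [1, 11]. The particular tests, potential and cuts below are what make the sample size nearly linear in $k$. We first recall a reweighting from [7].

**Lemma 2.** *For a nonempty index set $I$, one can compute in polynomial time weights $s_i\in(0,1]$, $i\in I$, at least half of them equal to 1, such that the matrix*

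$$P_{ij}=s_is_j\langle\mathbf a_i,H^{-1}\mathbf a_j\rangle,\qquad H=W^{-2}\,\mathrm{Id}+\sum_{i\in I}s_i^2\,\mathbf a_i\otimes\mathbf a_i,$$

*has diagonal entries at most $4k/|I|$. Moreover, $\mathbf z=(s_iu_i)_{i\in I}$ satisfies $\|\mathbf z-P\mathbf z\|_2\le1/2$.*

*Proof.* Start from $s_i=1$, and halve $s_j^2$ whenever $P_{jj}>4k/|I|$. This at most halves $P_{jj}$ and decreases no other diagonal entry. So every modified index ends with $P_{jj}>2k/|I|$. As $\operatorname{tr}P\le k$, at most half the indices are modified. Since $P_{jj}\le s_j^2W^2R^2$, each is modified $O(\ln(3+nWR))$ times.

If $Z$ has rows $s_i\mathbf a_i$, then $\mathbf z-P\mathbf z=W^{-2}Z(Z^\top Z+W^{-2}\mathrm{Id})^{-1}\mathbf w^\circ$. The operator applied to $\mathbf w^\circ$ has norm at most $1/(2W)$. □

**State.** The oracle stores numbers $\theta_i$, $\rho_i$ and $G$, initially $1$, $\varepsilon$ and $0$. Its synthetic label is $p_i=1/\max(\theta_i,1/2)$, and $\rho_i$ measures what has been revealed about $\xi_i$. The *level* of $i$ is the $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta<p_i\le2\delta$.

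**Tests.** A test of level $\delta$ is a vector $\mathbf c\in\mathbb R^n$, supported on indices of level $\delta$ with $\rho_i\le1/4$, such that

$$\|\mathbf c\|_\infty\le\kappa,\qquad\|\mathbf c\|_2^2\le\kappa/\delta.\tag{5}$$

Its score is $q=\langle\mathbf c,\mathbf p-\hat{\mathbf v}\rangle$. It raises an *alarm* with probability $1/(1+e^{-\Lambda(q-2)})$, and otherwise *passes*. This is the oracle's only access to $\hat{\mathbf v}$. An alarm triggers the update

$$\theta_i\leftarrow\theta_i+\frac{c_i}{16\kappa\delta},\qquad\rho_i\leftarrow\rho_i+\frac{\varepsilon c_i^2}{64\Lambda\kappa^2},\qquad G\leftarrow G+\frac1{32\kappa\delta}.\tag{6}$$

The oracle then aborts if $G>n\Lambda$, and otherwise restarts the current query.

**Queries.** Given $\mathbf w$, let $Q=\{i:\langle\mathbf w,\mathbf a_i\rangle>M_0,\ \rho_i\le1/4\}$. Let $Q_\delta$ be its part of level $\delta$, and let $F_\delta=\{i\in Q_\delta:\rho_i\le\delta/16\}$.

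- **(A)** If $|F_\delta|\ge N/\delta$ for some $\delta$, take the largest such $\delta$ and let $I$ consist of the first $N/\delta$ indices of $F_\delta$. Apply Lemma 2 and run the tests $\pm\frac{24}\delta P_{\cdot j}$ for $j\in I$. If all pass, return the *cut* $\mathbf h=\sum_{i\in I}s_i(p_i-\delta/4)\mathbf a_i$.
- **(B)** Otherwise, run the test $-\mathbf 1_{Q_\delta}/N$ for each nonempty $Q_\delta$. If all pass, *accept* $\mathbf w$.

**Lemma 3.** *At all times $\theta_i\le1/(8\varepsilon)$, $\rho_i\le1/2$ and $\sum_i\rho_i\le2N$. There are at most $L$ levels and at most $n$ alarms. All the vectors tested satisfy (5), and $|Q_\delta|\le33N/\delta$ in case (B).*

*Proof.* We use induction over the run. Only case (A) can increase $\theta_i$. There $\delta\ge16\varepsilon$ and $\theta_i<1/\delta$, and the increase is at most $1/(16\delta)$. This bounds $\theta_i$ and shows that all levels are at least $4\varepsilon$.

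An alarm therefore adds between $1/(32\kappa)$ and $n$ to $G$. So $G\le2n\Lambda$, and there are at most $64\kappa\Lambda n\le n$ alarms. By (5) and (6), $\sum_i\rho_i\le\varepsilon n+\varepsilon G/(2\Lambda)\le2N$. A single $\rho_i$ grows by at most $\varepsilon$ per alarm, and only while $\rho_i\le1/4$.

In case (A), $0\preceq P\preceq\mathrm{Id}$ implies that $|P_{ij}|$ and $\|P_{\cdot j}\|_2^2$ are at most $4k\delta/N$. Then (5) follows from $N\ge2^{12}k/\kappa$. In case (B), $|Q_\delta\setminus F_\delta|\le16\sum_i\rho_i/\delta\le32N/\delta$. This gives the bound on $|Q_\delta|$, and hence (5). □

Queries may depend on earlier answers and on independent coins, which we fix. The *transcript* $\omega$, the sequence of alarms and passes, then determines all states, queries and answers. We allow it to be stopped by any rule that depends on its past and on the fixed data, including $\mathbf v$ and $\mathbf w^\circ$.

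**Lemma 4.** *For every function $\phi$ of the stopped transcript, with $\rho_i$ taken at its end,*

$$|\mathbb E[\xi_i\phi]|\le\mathbb E[\rho_i|\phi|]+Ke^{-\Lambda}\sup|\phi| .$$

*Proof.* Condition on $\xi_j$ for $j\ne i$. Let $\pi_\pm$ be the probabilities of the upper and lower values of $\xi_i$, and let $\mathbb P_\pm$ be the corresponding laws of $\omega$. Then

$$\mathbb E[\xi_i\phi]=\pi_+\pi_-K\sum_\omega\phi(\omega)\big(\mathbb P_+(\omega)-\mathbb P_-(\omega)\big),\qquad\pi_+\pi_-K\le\min\Big(\frac\Gamma{2K},\frac K4\Big).$$

Let $\nu=2\Lambda\Gamma/(K\varepsilon)\ge2$. Consider a test with alarm indicator $X$, and alarm probability $f$ under $\mathbb P_-$. Under $\mathbb P_+$, its log-odds are shifted by $\Delta=-\Lambda Kc_i$, where $\nu|\Delta|\le1/8$. Its likelihood ratio is $Y=e^{X\Delta}/(1+f(e^\Delta-1))$. Using $e^{x-x^2}\le1+x$ for $|x|\le1/2$ and Bernoulli's inequality, we get, given the past,

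$$\mathbb E_-\big[Y^\nu e^{-\nu^2\Delta^2X}\big]=\frac{1+f(e^{\nu\Delta-\nu^2\Delta^2}-1)}{(1+f(e^\Delta-1))^\nu}\le\frac{1+f\nu\Delta}{1+f\nu(e^\Delta-1)}\le1 .$$

Let $U$ be the sum of $\Delta^2$ over all alarms. Optional stopping gives $\mathbb E_+[(\mathbb P_+/\mathbb P_-)^{\nu-1}e^{-\nu^2U}]\le1$. Hence, except with $\mathbb P_+$-probability $e^{-\Lambda}$,

$$\ln\frac{\mathbb P_+(\omega)}{\mathbb P_-(\omega)}\le2\nu U+\frac{2\Lambda}\nu=\frac{K\rho_i}\Gamma\le\frac12,$$

where the equality follows from (6). The same holds with $+$ and $-$ exchanged.

On transcripts satisfying both bounds, $|\mathbb P_+-\mathbb P_-|\le(2K\rho_i/\Gamma)\min(\mathbb P_+,\mathbb P_-)$. Over the others, $|\mathbb P_+-\mathbb P_-|$ sums to at most $2e^{-\Lambda}$. Substituting in the first display proves the lemma. □

**Proposition 1.** *With probability at least $1-\varepsilon$, the oracle answers up to $T$ queries without aborting, and:*

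1. *every cut $\mathbf h$ returned for a query $\mathbf w$ satisfies $\langle\mathbf h,\mathbf w^\circ\rangle\le3Kn$ and $\langle\mathbf h,\mathbf w\rangle\ge4Kn$;*
2. *every accepted $\mathbf w$ satisfies $|\{i:v_i=1,\ \langle\mathbf w,\mathbf a_i\rangle>M_0\}|\le81NL$.*

*Proof.* We always have $\langle\mathbf h,\mathbf w\rangle\ge\frac N{2\delta}\cdot\frac{3\delta}4M_0\ge4Kn$. Stop the run at its first *failure*, meaning a wrong cut, a wrong acceptance or an abort. Failure is determined by the transcript and the fixed data.

Call the run *truthful* if every alarm has $q\ge1$ and every pass has $q\le3$. There are at most $2n(T+n)$ tests, so the run is untruthful with probability $\zeta\le2n(T+n)e^{-\Lambda}$. To each failure we attach a vector $\boldsymbol\phi$, determined by the transcript and the fixed data, such that on truthful runs

$$\langle\boldsymbol\phi,\boldsymbol\xi\rangle>2\sum_i\rho_i|\phi_i|.\tag{7}$$

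*A wrong cut.* Take $\boldsymbol\phi=\mathbf z$ from Lemma 2, and restrict all vectors to $I$. The tests passed, so $\|P(\mathbf p-\hat{\mathbf v})\|_\infty\le\delta/8$. Since $|p_i-\hat v_i|\le3K$, Lemma 2 gives

$$\langle\mathbf z,\mathbf p-\hat{\mathbf v}\rangle\le\tfrac\delta8\|\mathbf z\|_1+2Kn .$$

By (4), $-v_iu_i\ge(u_i)_--1$. With $|u_i|=u_i+2(u_i)_-$ and $\delta\le1$, this yields

$$(p_i-\tfrac\delta4)u_i\le(p_i-v_i)u_i-\tfrac\delta4|u_i|+1 .$$

Multiplying by $s_i$ and summing, we obtain

$$\langle\mathbf h,\mathbf w^\circ\rangle\le\langle\mathbf z,\boldsymbol\xi\rangle-\tfrac\delta8\|\mathbf z\|_1+3Kn .$$

As $\rho_i\le\delta/16$ on $I$, the inequality $\langle\mathbf h,\mathbf w^\circ\rangle>3Kn$ implies (7).

*A wrong acceptance.* Take $\boldsymbol\phi=-\mathbf 1_Q$. The tests passed, so $\sum_{Q_\delta}\hat v_i\le2\delta|Q_\delta|+3N\le69N$ at each level. At most $8N$ indices have $\rho_i>1/4$, so a wrong acceptance has $\sum_Qv_i>73NL$. Then $\langle\boldsymbol\phi,\boldsymbol\xi\rangle>4N\ge2\sum_i\rho_i$.

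*An abort.* Take $\phi_i=1-\theta_i$. Let $\Phi(\theta)=-\ln\theta$ for $\theta\ge1/2$, and $\Phi(\theta)=1+\ln2-2\theta$ otherwise. The potential

$$\Psi=\sum_i\big[\Phi(\theta_i)+\hat v_i(\theta_i-1)\big]$$

starts at 0 and has gradient $\hat{\mathbf v}-\mathbf p$. During an update of level $\delta$, each moving coordinate has $\max(\theta_i,1/2)\ge1/(4\delta)$, so $\Phi''\le16\delta^2$. With $a=1/(16\kappa\delta)$, a truthful alarm changes $\Psi$ by at most $-a+8a^2\delta\kappa=-a/2$. So $\Psi\le-G<-n\Lambda$ at an abort.

On the other hand, each $i$ satisfies

$$\Phi(\theta_i)+v_i(\theta_i-1)-2\rho_i|\theta_i-1|\ge-1-\ln\tfrac1\varepsilon-2\rho_i/\varepsilon .$$

For $\theta_i\le1$, this holds because the left side is at least $\Phi(\theta_i)-2(1-\theta_i)\ge-1$. For $\theta_i>1$, it follows from $\theta_i\le1/\varepsilon$. By Lemma 3 and (3), the right sides sum to at least $-n\Lambda$. The left sides sum to $\Psi+\langle\boldsymbol\phi,\boldsymbol\xi\rangle-2\sum_i\rho_i|\phi_i|$, which proves (7).

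Finally, set $\boldsymbol\phi=\mathbf 0$ when there is no failure, and scale every nonzero $\boldsymbol\phi$ so that $\sum_i\rho_i|\phi_i|=1$. Then $\|\boldsymbol\phi\|_1\le1/\varepsilon$. If $\pi$ is the probability of failure, (7) and Lemma 4 give

$$2(\pi-\zeta)-K\zeta/\varepsilon\le\mathbb E\langle\boldsymbol\phi,\boldsymbol\xi\rangle\le\pi+nKe^{-\Lambda}/\varepsilon .$$

By (3), $\pi\le\varepsilon$. □

### 3.4 Finding the Scale of the Solution

We use the oracle in the shallow-cut ellipsoid method.

**Theorem 2 (Grötschel, Lovász and Schrijver [14, §3.3]).** *Let $\mathcal E=\{\mathbf w:\|\mathbf w-\mathbf w_0\|_{A^{-1}}\le1\}\subset\mathbb R^k$ with $k\ge2$, and let $\mathbf h\ne\mathbf 0$. The set $\{\mathbf w\in\mathcal E:\langle\mathbf h,\mathbf w-\mathbf w_0\rangle\le\|\mathbf h\|_A/(2k)\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-c/k}\operatorname{vol}\mathcal E$, for an absolute constant $c>0$.*

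**Proposition 2.** *There is a known $M\ge1$ with $\ln M=O(\Lambda)$ for which the following holds. A polynomial-time procedure uses $n$ sloppy examples and either aborts or returns a positive definite $A$ on $V$ and a vector $\mathbf w_0\in V$ with $\|\mathbf w_0\|\le2W$. With probability at least $1-4\varepsilon$, it does not abort, $\|\mathbf w^*_V-\mathbf w_0\|_{A^{-1}}\le1$, and*

$$\mathbb P_D\big(\mathbf x\text{ is regular and }y\langle\mathbf w_0,\mathbf x\rangle<\|\mathbf x_V\|_A/M-M\big)=O(\varepsilon L).\tag{8}$$

In words, on nearly every instance, either the ellipsoid determines $\langle\mathbf w_V^*,\mathbf x\rangle$ to within $O(M^2)$, or its centre already classifies the instance with a large margin.

*Proof.* Let $\mathbf x'=\mathbf x_V$ for regular $\mathbf x$, and $\mathbf x'=\mathbf 0$ otherwise. By (2),

$$y\langle\mathbf w^*_V,\mathbf x'\rangle\ge-\ell(y\langle\mathbf w^*,\mathbf x\rangle)-\sqrt d/\varepsilon .$$

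The loss of $\mathbf w^*$ has mean at most 1. So, with probability at least $1-\varepsilon$, all $n$ examples satisfy $y_i\langle\mathbf w^*_V,\mathbf x_i'\rangle\ge-B$, where $B=2n/\varepsilon$. Draw independent uniform signs $\beta_i$ and set

$$\mathbf a_i=-\beta_i\mathbf x'_i/B,\qquad v_i=\tfrac12(1+\beta_iy_i),\qquad\hat v_i=\tfrac12(1+\beta_i\hat y_i),\qquad\mathbf w^\circ=\mathbf w^*_V .$$

Conditionally on such a noise-free sample and on the signs, the assumptions of Section 3.3 hold, by (1).

Start with the ball of radius $2W$ in $V$ as the ellipsoid $(\mathbf w_0,A)$. If $\|\mathbf w_0\|>2W$, apply Theorem 2 with $\mathbf h=\mathbf w_0$. Otherwise draw a uniform unit vector $\mathbf e\in V$, let $\mathbf u=A^{1/2}\mathbf e/(2k)$, and query $\mathbf w_0+\mathbf u$ and $\mathbf w_0-\mathbf u$. Stop if both are accepted. Otherwise apply Theorem 2 with a returned cut, and repeat.

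Every cut has $\|\mathbf h\|\le2nR/B\le R$. Let $\mathcal B$ be the ball of radius $\min(W,1/R)$ around $\mathbf w_V^*$. On the event of Proposition 1, each $\mathbf w\in\mathcal B$ satisfies

$$\langle\mathbf h,\mathbf w\rangle\le4Kn\le\langle\mathbf h,\mathbf w_0\rangle+\|\mathbf h\|_A/(2k).$$

Also $\mathcal B$ lies in the initial ball, so it stays inside the ellipsoid. Comparing volumes shows that the procedure stops within $T=O(k^2\ln(3+WR))$ queries. We abort if it does not.

The events $\{\beta=y,\ y\langle\mathbf w,\mathbf x'\rangle<-BM_0\}$, for $\mathbf w\in V$, form a class of VC dimension at most $k+1$. By the VC inequality, with probability at least $1-\varepsilon$ their frequencies are all within $\varepsilon$ of their probabilities. Apply this to the two accepted queries. Outside a set of $D$-mass $O(\varepsilon L)$,

$$y\langle\mathbf w_0,\mathbf x'\rangle\ge|\langle\mathbf u,\mathbf x'\rangle|-BM_0 .$$

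In any given iteration and for fixed $\mathbf x'$, the event $|\langle\mathbf u,\mathbf x'\rangle|<\|\mathbf x'\|_A/M$ has probability $O(k^{3/2}/M)$ over $\mathbf e$. Take $M=BM_0+C_0Tk^{3/2}/\varepsilon^2$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ this event has $D$-mass at most $\varepsilon$ in every iteration. This proves (8). □

### 3.5 A Convex Optimization Method Adapted to the Scale

The last step runs exponential weights over log-concave distributions, as [13] does for the noise-free logistic loss. We recall the facts needed.

**Theorem 3 (Lovász and Vempala [17, 18]).** *Marginals of log-concave distributions are log-concave. A real log-concave $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\mathbb P(|X|>t)\le e^{1-t}$. Given an evaluation oracle, a log-concave density can be sampled to any prescribed total variation error. The time is polynomial in the dimension, the inverse error and the logarithm of the ratio between an outer and an inner radius of the distribution.*

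Assume that the conclusion of Proposition 2 holds, and let $\Sigma=(A^{-1}+W^{-2}I)^{-1}$ on $V$. Define two Gaussians on $V\oplus V^\perp$:

$$\mu_1=\mathcal N(\mathbf w_0,\Sigma)\otimes\mathcal N\big(\mathbf 0,\tfrac{W^2}dI\big),\qquad\mu^*=\mathcal N\big(\mathbf w^*_V,(\tfrac\varepsilon M)^4\Sigma\big)\otimes\mathcal N\big(\mathbf w^*_\perp,\tfrac{W^2}dI\big).$$

We work in any finite-dimensional subspace containing $V$, $\mathbf w^*$ and the instances; the choice affects none of the quantities below. The algorithm does not use $\mu^*$, and it needs only the span of $V$ and the instances seen so far. Since $\|\mathbf w_V^*-\mathbf w_0\|^2_{\Sigma^{-1}}\le10$,

$$\mathrm{KL}(\mu^*\|\mu_1)\le5+2k\ln(M/\varepsilon)+d/2=O(d\Lambda).\tag{9}$$

Let $e(\mathbf x)=(\varepsilon/M)^2\|\mathbf x_V\|_A$. Under $\mu^*$, the variable $\langle\mathbf w,\mathbf x\rangle$ has mean $\langle\mathbf w^*,\mathbf x\rangle$ and standard deviation at most $b(\mathbf x)+e(\mathbf x)$.

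In round $t$ the algorithm holds a log-concave distribution $\mu_t$. Let $\mathrm{sd}_t(\mathbf x)$ be the standard deviation of $\langle\mathbf w,\mathbf x\rangle$ under $\mu_t$. Before drawing the next example, it estimates the mean and covariance of $\mu_t$. This gives $\mathbf m_t$ and $s_t$ such that, for all $\mathbf x$,

$$|\langle\mathbf m_t-\mathbb E_{\mu_t}\mathbf w,\mathbf x\rangle|\le\varepsilon\,\mathrm{sd}_t(\mathbf x),\qquad s_t(\mathbf x)\le\mathrm{sd}_t(\mathbf x)\le2s_t(\mathbf x).\tag{10}$$

For the new instance $\mathbf x$, write $\bar z=\langle\mathbf m_t,\mathbf x\rangle$, $s=s_t(\mathbf x)$, $b=b(\mathbf x)$ and $e=e(\mathbf x)$. If $\mathbf x$ is irregular, set $g_t=0$. Otherwise, define the surrogate $g_t(z,y)$ for $y=\pm1$ by the first rule that applies.

1. If $s\le32(b+|\bar z|)$, use a damped tangent:
$$g_t(z,y)=\frac2{\max(2,\ell(y\bar z))}\big[\ell(y\bar z)+\ell'(y\bar z)\,y(z-\bar z)\big].$$
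2. If $s>32e$, use $g_t(z,y)=\frac{16}s\,(|z|-yz-b-e)$.
3. Otherwise, use $g_t=0$.

In all cases, the affine extension $g_t(z,\hat y)$ is convex in $z$. The corrected function $|z|-\hat yz$ of rule 2 is the leaky loss used for separable data in [9]. In [4, 6] that loss is divided by the current margin, whereas here it is divided by the current uncertainty.

**Lemma 5.** *Let $\mathbf x$ be regular, $y=\pm1$ and $z=\langle\mathbf w,\mathbf x\rangle$. Then:*

- *(a) the Lipschitz constant of $g_t(\cdot,y)$, multiplied by $\mathrm{sd}_t(\mathbf x)$, is at most $192b$;*
- *(b) $\mathbb E_{\mu^*}g_t(z,y)\le\ell(y\langle\mathbf w^*,\mathbf x\rangle)$;*
- *(c) $\mathbb E_{\mu_t}g_t(z,y)\ge\bar\ell(y\bar z+e/\varepsilon)-192b\varepsilon$.*

*Proof.* *Rule 1.* The absolute slope is at most 1. If $y\bar z>0$, convexity bounds it by $\ell(0)/|\bar z|\le1/|\bar z|$. If $y\bar z<0$, the damping factor bounds it by $2/|\bar z|$. So it is at most $3/(1+|\bar z|)$, which gives (a). The surrogate is affine and lies below $\ell(yz)$, which gives (b). It equals $\bar\ell(y\bar z)$ at $\bar z$, so (c) follows from (a), (10) and the monotonicity of $\bar\ell$.

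*Rule 2.* The Lipschitz constant is $32/s$, which gives (a). By (2), $\mathbb E_{\mu^*}(|z|-yz)\le2\ell(y\langle\mathbf w^*,\mathbf x\rangle)+b+e$. Since $s>32$, this gives (b). The density bound in Theorem 3 implies $\mathbb E_{\mu_t}|z|\ge\mathrm{sd}_t(\mathbf x)/4$. Therefore

$$\mathbb E_{\mu_t}(|z|-yz-b-e)\ge(\tfrac14-\varepsilon)s-\tfrac s{32}-\tfrac s{32}\ge\tfrac s8 .$$

So $\mathbb E_{\mu_t}g_t\ge2$, which gives (c).

*Rule 3.* Here (a) and (b) are trivial. We have $e>1+|\bar z|$, so $y\bar z+e/\varepsilon\ge1/\varepsilon$. The loss at that point is at most $\varepsilon$, by (2). □

The regularizer is replaced by the affine function

$$r_t(\mathbf w)=\min(\lambda,\|\mathbf m_t\|^{-2})\big(2\langle\mathbf m_t,\mathbf w\rangle-\|\mathbf m_t\|^2\big).$$

It is at most $\lambda\|\mathbf w\|^2$, equals $\min(1,\lambda\|\mathbf m_t\|^2)$ at $\mathbf m_t$, and is $2/W$-Lipschitz. The update is

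$$\mu_{t+1}\propto e^{-\alpha f_t}\mu_t,\qquad f_t(\mathbf w)=g_t(\langle\mathbf w,\mathbf x_t\rangle,\hat y_t)+r_t(\mathbf w),$$

where $\alpha=c_0\varepsilon/\Gamma$ for a small absolute constant $c_0$. After $n'=\lceil\Gamma d\Lambda/\varepsilon^2\rceil$ rounds, the algorithm picks a round $t$ uniformly. It outputs

$$\hat{\mathbf w}=\mathbf m_t+\frac\varepsilon M\mathbf w_0\quad\text{if }\lambda\|\mathbf m_t\|^2\le1,\qquad\hat{\mathbf w}=\mathbf 0\quad\text{otherwise.}$$

*Proof of Theorem 1.* Each $f_t$ is convex, so the negative log-density of $\mu_t$ is $W^{-2}$-strongly convex. It is a quadratic plus a Lipschitz function, and their coefficients, in units of $W$, are at most exponential in a polynomial of the parameters. By Theorem 3, the estimates (10) can therefore be computed in polynomial time, with total failure probability $\varepsilon$.

Every possible output has $\bar J\le4$. So, at a cost of $O(\varepsilon)$, we may assume that Lemma 1 and Proposition 2 succeed. At the same cost, we may replace the sampler by an ideal one that agrees with it whenever (10) holds and always satisfies (10).

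By the Brascamp–Lieb inequality [3], $\mu_t$ has covariance at most $W^2I$. Hence $r_t$ has standard deviation at most 2. Let $H_t=192\,b(\mathbf x_t)\max(1,|\hat y_t|)$ for regular $\mathbf x_t$, and $H_t=2$ otherwise. By Lemma 5(a),

$$|f_t(\mathbf w)-f_t(\mathbb E_{\mu_t}\mathbf w)|\le H_t(|X_1|+|X_2|),$$

where $X_1,X_2$ are centred and log-concave under $\mu_t$, with variance at most 1. By Theorem 3, $f_t-\mathbb E_{\mu_t}f_t$ is subexponential with parameter $O(H_t)$. As $\alpha H_t\le384c_0$, a small enough $c_0$ gives

$$\ln\mathbb E_{\mu_t}e^{-\alpha f_t}\le-\alpha\,\mathbb E_{\mu_t}f_t+O(\alpha^2H_t^2).$$

The left sides sum to $\ln\mathbb E_{\mu_1}e^{-\alpha\sum_tf_t}$. By Jensen's inequality, this is at least $-\alpha\sum_t\mathbb E_{\mu^*}f_t-\mathrm{KL}(\mu^*\|\mu_1)$. With (9), we get

$$\sum_t\mathbb E_{\mu_t}f_t\le\sum_t\mathbb E_{\mu^*}f_t+O\Big(\frac{d\Lambda}\alpha+\alpha\sum_tH_t^2\Big).$$

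Take expectations over this last step. By (1), $\mathbb EH_t^2=O(\Gamma\tau)$. The function $g_t$ is chosen without the label of example $t$, so $\hat y_t$ may be replaced by $y_t$ in both sums of $f_t$. Apply Lemma 5, the properties of $r_t$ and the bound on the mass of irregular instances. For a uniform round $t$ and an independent $(\mathbf x,y)\sim D$, this gives

$$\mathbb E\Big[\min(1,\lambda\|\mathbf m_t\|^2)+\bar\ell\big(y\langle\mathbf m_t,\mathbf x\rangle+e(\mathbf x)/\varepsilon\big)\Big]\le J(\mathbf w^*)+O(\varepsilon\tau).\tag{11}$$

It remains to compare the bracket with $\bar J(\hat{\mathbf w})$. If $\lambda\|\mathbf m_t\|^2>1$, the bracket is at least $1\ge\bar J(\mathbf 0)$. Otherwise $\lambda\|\hat{\mathbf w}\|^2\le\lambda\|\mathbf m_t\|^2+O(\varepsilon)$. Moreover, by (8), outside a set of mass $O(\varepsilon L+\varepsilon^2\tau)$,

$$y\langle\hat{\mathbf w},\mathbf x\rangle\ge y\langle\mathbf m_t,\mathbf x\rangle+e(\mathbf x)/\varepsilon-\varepsilon .$$

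Since $\bar\ell$ is nonincreasing, 1-Lipschitz and at most 2, (11) gives $\mathbb E\bar J(\hat{\mathbf w})\le J(\mathbf w^*)+O(\varepsilon L+\varepsilon\tau)$. Averaging over $V$ with Lemma 1 completes the proof. □

## 4 Optimality of the Sample Size

A standard hypercube argument shows that Theorem 1 is tight up to its logarithmic factor, for every pair of noise rates.

**Proposition 3.** *Let $\ell$ be the hinge loss, $\mathcal X=\mathbb R^d$, $R=1$, $W^2\ge d$, $\lambda=0$ and $\varepsilon\le1/8$. Consider any learner that maps $m\le\Gamma d/(512\varepsilon^2)$ sloppy examples to a function $h:\mathcal X\to[-1,1]$. There is a distribution with $d/2\le d_W\le d$ on which $\mathbb E\,\ell(yh(\mathbf x))\ge J(\mathbf w^*)+2\varepsilon$.*

*Proof.* Draw $\boldsymbol\omega$ uniformly from $\{-1,1\}^d$. Let $\mathbf x$ be uniform on the basis vectors $\mathbf e_j$, with $\mathbb E[y\mid\mathbf e_j]=4\varepsilon\omega_j$. Then $d/2\le d_W\le d$ and $J(\mathbf w^*)\le J(\boldsymbol\omega)=1-4\varepsilon$. The risk of $h$ is $1-\frac{4\varepsilon}d\sum_j\omega_jh(\mathbf e_j)$.

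Let $\Delta=\eta^+-\eta^-$. At $\mathbf e_j$, the observed label has mean $4\varepsilon\omega_j/K-\Delta$. Since $4\varepsilon/K\le(1-|\Delta|)/2$, its variance is at least $(1-\Delta^2)/4$. Bounding relative entropy by the $\chi^2$ divergence, we see that flipping $\omega_j$ changes the law of the sample by a relative entropy of at most

$$\frac md\cdot\frac{(8\varepsilon/K)^2}{(1-\Delta^2)/4}=\frac{256\,m\varepsilon^2}{\Gamma d}\le\frac12 .$$

Pinsker's inequality gives $\mathbb E[\omega_jh(\mathbf e_j)]\le1/2$. So the risk, averaged over $\boldsymbol\omega$, is at least $1-2\varepsilon$. □

These distributions are not separable. For the separable data of Corollary 1, learners with unlimited time have a better dependence on $\varepsilon$, but [8] gives evidence that efficient ones still need $1/\varepsilon^2$.

## 5 Conclusion

We have shown that the noise-free SVM can be matched from $\tilde\Theta(\Gamma d/\varepsilon^2)$ sloppy examples, in polynomial time, for any kernel and any regularization. Up to logarithms, label noise multiplies the minimax sample size by $\Gamma$, and requiring an efficient learner costs nothing further.

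The result has limits. The noise rates must be known, the guarantee is in expectation, and the running time is a polynomial of high degree. We have not run experiments. The residual dependence on $\ln\ln(WR)$ comes from the number of cutting-plane iterations, and we do not know whether it can be removed from Theorem 1.

## References

1. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. In *Proc. STOC*, 2016.
2. A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.
3. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 22:366–389, 1976.
4. G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024. arXiv:2501.09851.
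5. O. Chapelle. Training a support vector machine in the primal. *Neural Computation*, 19:1155–1178, 2007.
6. S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.
7. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In *Proc. ITCS*, 2015.
8. I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *Proc. COLT*, 2023. arXiv:2306.16352.
9. I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.
10. I. Diakonikolas, D. M. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *NeurIPS*, 2021. arXiv:2107.05582.
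11. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. In *Proc. STOC*, 2015.
12. V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.
13. D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. In *Proc. COLT*, 2018. arXiv:1803.09349.
14. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
15. M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *Proc. FOCS*, 2010.
16. H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. In *Proc. COLT*, 2021.
17. L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. FOCS*, 2006.
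18. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.
19. N. Natarajan, I. S. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.
20. I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
21. G. Stempfel and L. Ralaivola. Learning SVMs from sloppily labeled data. In *Proc. ICANN*, 2009.
22. T. Zhang. Learning bounds for kernel regression using effective data dimensionality. *Neural Computation*, 17:2077–2098, 2005.
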